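# MULTICLASS PROXIMAL SUPPORT VECTOR MACHINES AT THE COST OF A BINARY ONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The one-versus-rest proximal support vector machine fits $k$ classes with one factorization of an $n\times n$ matrix. The multiclass proximal support vector machine (MPSVM) of Tang and Zhang fits the classes jointly and allows unequal misclassification costs, but its algorithms use $k$ factorizations. We ask whether the factor $k$ is necessary. We show that it is not when the cost of an error is a fixed power of an arbitrary metric on the classes, with arbitrary class weights. A deterministic algorithm computes the MPSVM to relative accuracy $\epsilon$, and for metric costs it uses $O(n^3+kn^2\sqrt{\log\log k}\,\log(1/\epsilon))$ arithmetic operations in place of $O(kn^3)$. The bound does not involve the spectrum of the kernel, the penalty or the range of the costs. For equal costs, two linear systems give the exact solution. The method also applies to linear machines and to distance-weighted kernel regression.

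*Key words and phrases.* Misclassification costs, Metric decomposition, Preconditioning, Schur complement.

## 1. INTRODUCTION

Suppose that a kernel classifier is to be trained on $n$ observations $(\mathbf x_i,y_i)$ with labels in $\{1,\dots,k\}$, where $2\le k\le n$. For two classes, the proximal support vector machine (PSVM) of Fung and Mangasarian (2001) solves one linear system in $O(n^3)$ operations. In its unweighted one-versus-rest version all $k$ subproblems share that system's matrix, so the order of the work is unchanged. The same is true of least squares with simplex coding (Mroueh et al. (2012)).

Tang and Zhang (2004) introduced the multiclass PSVM (MPSVM), a least squares counterpart of the machine of Lee et al. (2004), and showed that it targets the Bayes rule under unequal costs. The costs enter as weights, so every class has its own matrix. Both of their algorithms invert these $k$ matrices and add the inverses, which takes $O(kn^3)$ operations. With a few observations per class, this is of order $n^4$. Must the joint fit be $k$ times as expensive as the one-versus-rest fit?

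We know of no earlier treatment of this question, and the standard devices do not settle it. One tridiagonalization serves all matrices that differ by multiples of the identity (Gu et al. (1989)), and the Woodbury formula serves those that differ by low rank. The MPSVM matrices differ by nonconstant diagonal matrices, often of nearly full rank. Recent kernel solvers (Dereziński et al. (2024) and Dereziński and Sidford (2025)) accelerate a single system when it has few large eigenvalues. A preconditioner shared by all classes leaves a condition number that grows with the range of the costs.

We remove the factor $k$ whenever the costs come from a metric, with no assumption on the metric. The idea is that, for each class, most weights are close to one fixed vector plus a constant. The remaining observations fall into overlapping groups whose cubed sizes add up to at most $\frac34n^3$, and these groups can be treated recursively.

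Several ingredients are borrowed. Overlapping balls are used in the tree embeddings of Bartal and Mendel (2004) and Filtser and Le (2021). The doubly exponential growth argument follows an idea of Indyk (2001) for nearest neighbor search. Recursion on small blocks of an inverse appears, for example, in Harvey (2009). What is new, to our knowledge, is a partition that lets all distance scales share one tridiagonalization, and the resulting solver for metric-weighted systems and their coupling.

Section 2 describes the costs, and Section 3 recalls the MPSVM. Section 4 gives the main results and the algorithms. Section 5 contains two examples, and Section 6 two further applications. Proofs are collected in the appendix.

## 2. MISCLASSIFICATION COSTS

Let $C_{yj}$ be the cost of assigning class $j$ to an observation from class $y$, with $C_{yy}=0$. We assume that a metric $d$ on the classes and positive weights $\alpha_y$ are given such that

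$$
\alpha_y\,d(y,j)^q\le C_{yj}\le\kappa\,\alpha_y\,d(y,j)^q\qquad\text{for all }y,j. \tag{1}
$$

Here $\kappa\ge1$, and $q$ is a fixed positive integer. Other positive powers are included, since $d^s$ is a metric for $0<s\le1$.

The main case is $\kappa=1$. It covers equal costs, the ordinal costs $|y-j|$ and $(y-j)^2$, distances in a taxonomy, Hamming, edit and Jaccard distances between structured labels, and squared distances between class attribute vectors. Correcting for sampling bias multiplies row $y$ by the ratio of the population proportion of class $y$ to its sample proportion (Lee et al. (2004)). This changes only $\alpha_y$.

Every cost matrix with positive off-diagonal entries satisfies (1) for some $\kappa$, as one sees from the discrete metric. Our bounds then carry a factor $\sqrt\kappa$. We do not know whether this factor can be avoided for costs far from every metric.

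## 3. THE MULTICLASS PSVM

Let $\mathcal H_K$ be a reproducing kernel Hilbert space, and write $f_j=\beta_{j0}+h_j$ with $h_j\in\mathcal H_K$. For $\lambda^*>0$, the MPSVM minimizes

$$
\sum_{i=1}^n\sum_{j=1}^kC_{y_ij}\Big(f_j(\mathbf x_i)+\frac1{k-1}\Big)^2+\lambda^*\sum_{j=1}^k\big(\|h_j\|^2_{\mathcal H_K}+\beta_{j0}^2\big) \tag{2}
$$

subject to $\sum_jf_j\equiv0$. It classifies by the largest $f_j$.

Let $\Gamma$ be the $n\times n$ matrix with entries $1+K(\mathbf x_i,\mathbf x_l)$. Except in Section 6.1 we take it to be positive definite, as it is under the assumptions of Tang and Zhang (2004). Among functions with value vector $v$ at the design points, the least penalty is $v'\Gamma^{-1}v$. It is attained by $\sum_i(\Gamma^{-1}v)_i(1+K(\mathbf x_i,\cdot))$, which is linear in $v$. Hence (2) is equivalent to minimizing

$$
L(v)=\sum_{j=1}^k\big[(v_j+b)'W_j(v_j+b)+v_j'Mv_j\big]\quad\text{subject to}\quad\sum_jv_j=0, \tag{3}
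$$

where $M=\lambda^*\Gamma^{-1}$, $b=\mathbf 1_n/(k-1)$ and $W_j=\operatorname{diag}(C_{y_1j},\dots,C_{y_nj})$. In these coordinates, the elimination used by Tang and Zhang reads

$$
A_j=(M+W_j)^{-1},\qquad \Sigma=\sum_jA_j,\qquad \hat v_j=A_j\Big(\Sigma^{-1}\sum_lA_lW_lb-W_jb\Big). \tag{4}
$$

For $0<\epsilon\le1/2$, we call a feasible $v$ an *$\epsilon$-solution* if

$$L(v)-L(\hat v)\le\epsilon\,[L(0)-L(\hat v)].$$

The corresponding functions differ from the MPSVM by at most $\epsilon L(0)/\lambda^*$ in the squared norm that is penalized in (2).

We count exact arithmetic operations, square roots and comparisons, with $\Gamma$ and the distances given. Rounding error is not analyzed. Throughout, $\omega$ is either 3 or any smaller number exceeding the exponent of matrix multiplication. For $m\times m$ matrices, each of the following takes $O(m^\omega)$ operations:

- a product;
- the inverse of a positive definite matrix;
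- a factorization $Q\Theta Q'$ of a symmetric matrix, with $Q$ orthogonal and $\Theta$ tridiagonal.

See Golub and Van Loan (2013) for $\omega=3$, and Strassen (1969), Schönhage (1973) and Sobczyk (2025) for $\omega<3$. Implied constants depend only on $q$ and $\omega$.

## 4. TRAINING AT THE COST OF A BINARY MACHINE

**4.1. The main results.** We begin with equal costs, allowing class weights. Let $\Lambda=\operatorname{diag}(\alpha_{y_1},\dots,\alpha_{y_n})$, and let $E_j$ be the diagonal indicator matrix of class $j$.

**Theorem 1.** *Suppose $C_{yj}=\alpha_y$ for $j\ne y$. Put*

$$H=\Gamma(\Gamma+\lambda^*\Lambda^{-1})^{-1},\qquad H^\circ_{il}=H_{il}\big(1\{y_i=y_l\}-1/k\big).$$

*The eigenvalues of $I-H^\circ$ lie in $[1/k,1]$, and*

$$
\hat v_j=H(E_j-I/k)\,w,\qquad\text{where}\quad(I-H^\circ)w=b.
$$

*Thus the MPSVM can be computed exactly in $O(n^\omega)$ operations.*

Taking $w=\mathbf 1_n$ instead would give the centered one-versus-rest fit. With equal costs, the joint formulation therefore amounts to rescaling the response of each observation. The next theorem is our main result.

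**Theorem 2.** *Under (1), an $\epsilon$-solution of (3) can be computed deterministically in*

$$
O\Big(n^\omega+\min\{kn^2,n^\omega\}\,\sqrt\kappa\,\big(\log_2\log_2 2k\big)^{q/2}\log(1/\epsilon)\Big)
$$

*operations, for every positive definite $\Gamma$ and every $\lambda^*>0$.*

For $\kappa=1$ and ordinary matrix arithmetic, this is the cost of a constant number of factorizations, followed by a few evaluations of the $k$ functions on the training set. When $k$ is proportional to $n$, it reduces $n^4$ to $n^3$ up to the displayed logarithms.

Theorem 2 rests on a statement that does not refer to classification.

**Theorem 3.** *Let $y_1,\dots,y_n$ be points of a metric space, let $J$ be a nonempty set of at most $k$ points of that space, where $2\le k\le n$, and let $M$ be an $n\times n$ positive definite matrix. Put $T=\lceil\log_{\omega-1}\log_2 2k\rceil$. There are matrices $\tilde W_j=\operatorname{diag}(\tilde w_{1j},\dots,\tilde w_{nj})$, $j\in J$, with*

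$$
2^{1-q}\,d(y_i,j)^q\le\tilde w_{ij}\le(1+32T)^q\,d(y_i,j)^q, \tag{5}
$$

*such that the following hold for $\tilde A_j=(M+\tilde W_j)^{-1}$.*

*(a) All $\tilde W_j$ and the sum $\tilde\Sigma=\sum_j\tilde A_j$ can be computed in $O(n^\omega)$ operations.*

*(b) After that, for any vectors $g_j$, all the vectors $\tilde A_jg_j$ can be computed in a total of $O(\min\{kn^2,n^\omega\})$ operations.*

**Remark 4.** The costs may also carry positive column factors $\xi_j$. Split the classes into $\ell$ sets, on each of which $\xi_j$ lies in an interval $[\xi,2\xi]$, and apply Theorem 3 to each set with $M/\xi$. The proof of Theorem 2 then gives the same bound multiplied by $\ell$.

**4.2. Computation algorithms.** Fix $\gamma\in(1,2]$ and $\eta\in(0,1/2]$, and put $T=\lceil\log_\gamma\log_2(k/\eta)\rceil$. Theorem 3 uses $\gamma=\omega-1$ and $\eta=1/2$. Observation $i$ is regarded as located at its label $y_i$. The first algorithm splits a nonempty set $S$ of $m$ observations and a nonempty set $J$ of classes.

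ALGORITHM 1.

(1) For each $j\in J$, find the least radius of a closed ball about $j$ that contains more than $m/2$ observations of $S$. Let $c\in J$ have the smallest such radius $\rho$, and put $s(z)=d(z,c)+\rho$. Initially all observations are *live* and all classes are *unassigned*. Perform steps (2)–(4) for $a=1,2,\dots$ while an unassigned class remains.

(2) Let $z_a$ maximize $s$ among the unassigned classes, and put $s_a=s(z_a)$. Set $\delta_a=\delta_{a-1}$ if $a>1$ and $s_a>\delta_{a-1}/2$, and set $\delta_a=s_a$ otherwise. If $s_a=0$, put $J_a=\{c\}$ and $S_a=\emptyset$, and stop.

(3) Put $\Delta_a=s_a/(8T)$. Let $m\mu_t$ be the number of live observations within distance $2t\Delta_a$ of $z_a$. Let $t_a$ be the least $t\in\{0,\dots,T-1\}$ with

$$\mu_{t+1}^\gamma\le\mu_t+\eta/k.$$

(4) Assign to $J_a$ the unassigned classes within $(2t_a+1)\Delta_a$ of $z_a$. Let $S_a$ be the live observations within $(2t_a+2)\Delta_a$ of $z_a$. The observations within $2t_a\Delta_a$ of $z_a$ then cease to be live.

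**Lemma 5.** *Algorithm 1 is well defined and takes $O(|J|(mT+|J|))$ operations. The sets $J_a$ partition $J$, and the following hold.*

*(i) For $j\in J_a$ and $i\in S\setminus S_a$,*

$$d(y_i,j)\le d(y_i,c)+\delta_a\le(1+32T)\,d(y_i,j).$$

*(ii) $|S_a|\le m/2$ for every $a$, and $\sum_a|S_a|^\gamma\le(1+\eta)m^\gamma$.*

*(iii) For each $i$, the set $\{\delta_a:i\in S_a\}$ contains at most two distinct numbers.*

Apply Algorithm 1 to all observations and classes, and then recursively to each pair $(S_a,J_a)$ with $S_a\ne\emptyset$. This produces a tree of depth at most $\log_2n$. At a node $(S,J)$ define

$$
\tilde w_{ij}=d(y_i,c)^q+\delta_a^q\qquad(j\in J_a,\ i\in S\setminus S_a). \tag{6}
$$

Each pair $(i,j)$ receives its weight at exactly one node, so approximation errors do not accumulate. Lemma 5(i) and the inequalities $2^{1-q}(x+y)^q\le x^q+y^q\le(x+y)^q$ give (5).

The following form of the Woodbury identity links a node to its children.

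**Lemma 6.** *Let $N_0$ be positive definite, let $P$ have full column rank, and let $D$ and $V$ be positive semidefinite. Put $R=(N_0+PDP')^{-1}$ and $G=P'RP$. Then $M_*=G^{-1}-D$ is positive definite, and with $B=(M_*+V)^{-1}$,*

$$(N_0+PVP')^{-1}=R+RPG^{-1}(B-G)G^{-1}P'R.$$

Each node carries a positive definite matrix $M$ indexed by its observations, starting with the given $M$ at the root. At a node, $\tilde A_j$ denotes the inverse of $M+\operatorname{diag}(\tilde w_{ij}:i\in S)$, and $\tilde\Sigma=\sum_{j\in J}\tilde A_j$. Let $P_a$ consist of the columns of the identity indexed by $S_a$. Put

$$
\begin{aligned}
N&=M+\operatorname{diag}\big(d(y_i,c)^q:i\in S\big), & R_a&=(N+\delta_a^qI)^{-1},\\
D_a&=\operatorname{diag}\big(d(y_i,c)^q+\delta_a^q:i\in S_a\big), & G_a&=P_a'R_aP_a .
\end{aligned} \tag{7}
$$

Child $a$ is given the matrix $M_a=G_a^{-1}-D_a$. Write $B_j$ for the inverses at that child and $\tilde\Sigma_a$ for their sum. Lemma 6 applies with $N_0=R_a^{-1}-P_aD_aP_a'\succeq M$. It shows that $M_a$ is positive definite and that

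$$
\tilde A_j=R_a+R_aP_aG_a^{-1}(B_j-G_a)G_a^{-1}P_a'R_a\qquad(j\in J_a). \tag{8}
$$

Summing over $j$ gives

$$
\tilde\Sigma=\sum_a|J_a|R_a+\sum_aR_aP_aX_aP_a'R_a,\qquad X_a=G_a^{-1}\big(\tilde\Sigma_a-|J_a|G_a\big)G_a^{-1}. \tag{9}
$$

Terms containing $P_a$ are omitted when $S_a$ is empty.

ALGORITHM 2.

(1) Replace $v_j$, $b$, $M$ and $W_j$ by $\Lambda^{1/2}v_j$, $\Lambda^{1/2}b$, $\Lambda^{-1/2}M\Lambda^{-1/2}$ and $\Lambda^{-1}W_j$. This preserves (3) and reduces the problem to $\alpha_y=1$.

(2) Build the tree. Compute the matrices $M_a$ from the root downward and the sums (9) from the leaves upward. Invert $\tilde\Sigma$ at the root.

(3) Minimize (3) by preconditioned conjugate gradients on the subspace $\sum_jv_j=0$, starting at zero. Using (8), precondition a residual $(g_1,\dots,g_k)$ by

$$
g_j\longmapsto\tilde A_j(g_j-u),\qquad u=\tilde\Sigma^{-1}\sum_l\tilde A_lg_l. \tag{10}
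$$

(4) Undo the scaling and return the kernel coefficients $\Gamma^{-1}v_j$.

The matrices $\tilde A_j$ and $R_a$ are never formed individually. The proof of Theorem 3 shows how they are avoided.

## 5. EXAMPLES

Both examples are analytical. They show why two simpler approaches do not give Theorem 2.

**5.1. Comparison with a shared preconditioner.** One might precondition (3) by a form $\sum_jv_j'\Psi v_j$, for instance with the one-versus-rest matrix $\Psi=M+I$. Let $e_i$ be the $i$-th coordinate vector. For $j\ne y_i$, take $v_j=e_i$, $v_{y_i}=-e_i$ and all other components zero. The quadratic part of (3) equals $2M_{ii}+C_{y_ij}$, while the shared form equals $2\Psi_{ii}$. For every $\Psi$, the relative condition number is therefore at least

$$\frac{2M_{ii}+\max_{j\ne y_i}C_{y_ij}}{2M_{ii}+\min_{j\ne y_i}C_{y_ij}}.$$

Take $y_i=1$ and let $\lambda^*\to0$. The ratio tends to $(k-1)^2$ for the costs $(y-j)^2$, and to $2^{k-1}-1$ for the metric $|2^y-2^j|$. The condition numbers in Algorithm 2 are $O((\log\log k)^2)$ and $O(\log\log k)$, respectively.

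**5.2. Errors of two sizes.** One might instead try to evaluate (4) exactly but faster. Even when every error costs 1 or 2, the matrix $\Sigma$ contains much more information than the classifier needs.

**Proposition 7.** *The 4-cliques of a graph on $n$ vertices can be counted from ten evaluations of $\Sigma$ in (4) and $O(n^2)$ further operations. In these evaluations $k=n$, and $C$ is a metric with values in $\{0,1,2\}$.*

Theorem 3(a) with the true weights would thus count 4-cliques in the time of one matrix product. Algorithm 2 avoids this task by forming the sum only for the modified weights.

## 6. APPLICATIONS

**6.1. Linear machines.** Let $f_j(\mathbf x)=z(\mathbf x)'\theta_j$, where $z(\mathbf x)\in\mathbb R^p$ includes the constant. Suppose the $n\times p$ design matrix $Z$ has full column rank. This covers linear kernels and finite feature approximations of other kernels. The MPSVM minimizes

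$$
\sum_j\big[(Z\theta_j+b)'W_j(Z\theta_j+b)+\lambda^*\theta_j'\theta_j\big]\quad\text{subject to}\quad\sum_j\theta_j=0, \tag{11}
$$

and $\epsilon$-solutions are defined as before. Direct elimination spends order $kp^3$ operations on the inverses alone.

**Theorem 8.** *Under (1), an $\epsilon$-solution of (11) can be computed in*

$$O\big(np^2\log n+npk\sqrt\kappa\,(\log n)^{q+1}\log(1/\epsilon)\big)$$

*operations.*

For $\kappa=1$ this is, up to logarithms, one binary fit and one evaluation of the $k$ functions on the training set.

**6.2. Distance-weighted regression.** Local learning (Bottou and Vapnik (1992)) fits a separate model at each query point. Suppose the fit at a query $\mathbf t_j$ outside the design is a kernel ridge regression with weights $d(\mathbf x_i,\mathbf t_j)^{-q}$. If the kernel matrix $\hat K$ is positive definite and $g$ is the response vector, the coefficients solve

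$$\big[\hat K+\lambda\operatorname{diag}\big(d(\mathbf x_i,\mathbf t_j)^q\big)\big]\theta_j=g.$$

Apply Theorem 3 with $M=\hat K/\lambda$, and run one conjugate gradient sequence for each query, all in step. Up to $n$ such fits, in any metric space, are then obtained in $O(n^\omega(\log\log n)^{q/2}\log(1/\epsilon))$ operations altogether. Each has relative error at most $\epsilon$ in the norm defined by its own system. Separate factorizations would take $O(n^{\omega+1})$ operations.

## APPENDIX

**Proof of Theorem 1:** Put $F_j=E_j-I/k$. Then

$$\sum_jF_j=0,\qquad\sum_jF_j^2=(1-1/k)I,\qquad H^\circ=\sum_jF_jHF_j.$$

Also $H=(M+\Lambda)^{-1}\Lambda$, so $\bar H=\Lambda^{1/2}H\Lambda^{-1/2}$ is symmetric and $0\preceq\bar H\preceq I$. The matrix $H^\circ$ is similar to $\sum_jF_j\bar HF_j$, which lies between $0$ and $(1-1/k)I$. This proves the eigenvalue bound.

The vectors $v_j=HF_jw$ sum to zero, so $\sum_jE_jv_j=\sum_jF_jv_j=H^\circ w=w-b$. Multiplying by $E_j$ gives $E_j(v_j+b)=E_jw$. Since $W_j=\Lambda(I-E_j)$,

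$$Mv_j+W_j(v_j+b)=\Lambda F_jw+\Lambda b-\Lambda E_jw=\Lambda(b-w/k).$$

The right side does not depend on $j$. This is the Lagrange condition for the strictly convex problem (3).

**Proof of Lemma 5:** Suppose the ball of radius $r$ about $z\in J$ contains more than $m/2$ observations. Then $r\ge\rho$. This ball also shares an observation with the ball of radius $\rho$ about $c$, so $d(z,c)\le r+\rho$. Hence $s(z)\le3r$. In step (3) we have $2T\Delta_a=s_a/4<s_a/3$, and therefore $\mu_T\le1/2$.

If no $t$ qualified in step (3), then $\mu_1^\gamma>\eta/k$ and $\mu_{t+1}^\gamma>\mu_t$ for all $t<T$. It would follow that

$$\eta/k<\mu_T^{\gamma^T}\le2^{-\gamma^T}\le\eta/k,$$

a contradiction. So $t_a$ exists. Each round assigns $z_a$, and if $s_a=0$ then $c$ is the only unassigned class. Thus the $J_a$ partition $J$, in at most $|J|$ rounds. Step (1) takes $O(m|J|)$ operations by linear-time selection, and each round takes $O(mT+|J|)$.

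The sequence $s_a$ is nonincreasing. By step (2), distinct positive values of $\delta_a$ differ by a factor of at least 2, and

$$\delta_a/2<s_a\le\delta_a\qquad\text{whenever }s_a>0. \tag{12}$$

(i) If $s_a=0$, then $j=c$ and $\delta_a=0$, and the claim is immediate. Let $s_a>0$. We first show that $d(y_i,j)>\Delta_a$.

If $i$ is live at the start of round $a$, then $d(y_i,z_a)>(2t_a+2)\Delta_a$, while $d(j,z_a)\le(2t_a+1)\Delta_a$. Otherwise $i$ ceased to be live in an earlier round $e$, so $d(y_i,z_e)\le2t_e\Delta_e$. Class $j$ was not assigned in that round, so $d(j,z_e)>(2t_e+1)\Delta_e$. Since $\Delta_e\ge\Delta_a$, the triangle inequality gives $d(y_i,j)>\Delta_a$ in both cases.

By (12), $\delta_a<16T\,d(y_i,j)$. Moreover $d(j,c)\le s(j)\le s_a\le\delta_a$. Therefore

$$d(y_i,j)\le d(y_i,c)+\delta_a\le d(y_i,j)+2\delta_a\le(1+32T)\,d(y_i,j).$$

(ii) In round $a$ we have $|S_a|/m=\mu_{t_a+1}\le1/2$ and $(|S_a|/m)^\gamma\le\mu_{t_a}+\eta/k$. Here $\mu_{t_a}$ is the fraction of observations that cease to be live in that round. These fractions sum to at most 1, and there are at most $k$ rounds.

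(iii) If $i\in S_a$, then $|s(y_i)-s_a|\le d(y_i,z_a)\le s_a/4$. By (12),

$$\tfrac45\,s(y_i)\le\delta_a<\tfrac83\,s(y_i).$$

The ratio of the endpoints is less than 4, so this interval contains at most two distinct values of $\delta_a$.

**Proof of Lemma 6:** We have $N_0RP=P(I-DG)=PM_*G$. Multiplying on the left by $P'N_0^{-1}$ gives $M_*=(P'N_0^{-1}P)^{-1}$, which is positive definite. The same identity gives $(N_0+PVP')RP=PB^{-1}G$. Hence

$$(N_0+PVP')\,RPG^{-1}(B-G)G^{-1}P'R=P(G^{-1}-B^{-1})P'R=P(D-V)P'R.$$

Adding $(N_0+PVP')R=I+P(V-D)P'R$ completes the proof.

**Proof of Theorem 3:** Use the tree of Section 4.2 with $\gamma=\omega-1$ and $\eta=1/2$. Inequality (5) was shown there. By Lemma 5(ii), a node with $m$ observations satisfies

$$\sum_a|S_a|^\omega\le\frac m2\sum_a|S_a|^{\omega-1}\le\frac34\,m^\omega. \tag{13}$$

The nodes at depth $l$ have disjoint sets of classes and at most $2^{-l}n$ observations each. Summing over all nodes,

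$$\sum m^\omega\le4n^\omega,\qquad\sum|J|\,m^x\le2kn^x\quad(x\ge1). \tag{14}$$

All calls to Algorithm 1, together with the weights (6), therefore take $O(Tkn+k^2\log n)$ operations. This is $O(n^\omega)$ because $\omega>2$.

(a) By (14), it is enough to do the remaining work at a node in $O(m^\omega+|J|m)$ operations. First compute $N=Q\Theta Q'$. Each matrix $\Theta+\delta^qI$ with $\delta\ge0$ is tridiagonal and positive definite, so a system with this matrix is solved in $O(m)$ operations. Three tasks remain.

*The matrices of the children.* For each distinct value $\delta$ among the $\delta_a$, let $U_\delta$ be the union of the $S_a$ with $\delta_a=\delta$. By Lemma 5(iii), $\sum_\delta|U_\delta|\le2m$. Let $V_\delta$ consist of the columns of

$$(N+\delta^qI)^{-1}=Q(\Theta+\delta^qI)^{-1}Q'$$

indexed by $U_\delta$. All the $V_\delta$ are found by at most $2m$ tridiagonal solves and one multiplication by $Q$, in $O(m^\omega)$ operations. Each $G_a$ is a submatrix of $V_{\delta_a}$. Computing $G_a^{-1}$ and $M_a$, and later $X_a$, takes $O(|S_a|^\omega)$ operations. These costs sum to $O(m^\omega)$ by (13).

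*The second sum in (9).* Extend each $X_a$ by zeros to a matrix indexed by $U_{\delta_a}$, and let $X^{(\delta)}$ be the sum of those with $\delta_a=\delta$. Accumulating these sums takes $O(m^2+\sum_a|S_a|^2)=O(m^\omega)$ operations. The required matrix is $\sum_\delta V_\delta X^{(\delta)}V_\delta'$. Placing the $V_\delta$ side by side and the $X^{(\delta)}$ along a block diagonal, we obtain it from two products of matrices with dimensions at most $2m$.

*The first sum in (9).* This equals $QYQ'$, where $Y=\sum_a|J_a|(\Theta+\delta_a^qI)^{-1}$. Split $\Theta$ into diagonal blocks with nonzero subdiagonal entries. Then $Y$ splits in the same way. In a block of order $m_0$, tridiagonal solves give the first column of $Y$ in $O(|J|m_0)$ operations. Since $Y\Theta=\Theta Y$, the columns in that block satisfy

$$\Theta_{l+1,l}\,Ye_{l+1}=(\Theta-\Theta_{ll}I)\,Ye_l-\Theta_{l-1,l}\,Ye_{l-1},$$

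with the last term absent for $l=1$. Each further column thus takes $O(m_0)$ operations. So $Y$ costs $O(|J|m+m^2)$ and $QYQ'$ costs $O(m^\omega)$. This proves (a).

(b) At a node, compute for each $a$ and each $j\in J_a$

$$x_j=R_ag_j,\qquad \bar g_j=G_a^{-1}P_a'x_j.$$

Obtain the vectors $B_j\bar g_j$ from one recursive call to each child. By (8),

$$\tilde A_jg_j=x_j+R_aP_a\big(G_a^{-1}B_j\bar g_j-\bar g_j\big).$$

All applications of the $R_a$ together need at most $2|J|$ tridiagonal solves and four products of $Q$ or $Q'$ with an $m\times|J|$ matrix. Charge the two products of $G_a^{-1}$ with an $|S_a|\times|J_a|$ matrix to child $a$. The charge to a node is then $O(|J|m^2)$. Processing the columns in batches of $m$, it is also $O(m^\omega+|J|m^{\omega-1})$. By (14) and $k\le n$, the total is $O(\min\{kn^2,n^\omega\})$.

**Proof of Theorem 2:** Forming $M$, and steps (1), (2) and (4) of Algorithm 2, take $O(n^\omega)$ operations by Theorem 3(a). After step (1), define on the subspace $\sum_jv_j=0$ the forms

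$$\mathcal Q(v)=\sum_jv_j'(M+W_j)v_j,\qquad\tilde{\mathcal Q}(v)=\sum_jv_j'(M+\tilde W_j)v_j.$$

By (1) and (5),

$$(1+32T)^{-q}\,\tilde{\mathcal Q}\le\mathcal Q\le2^{q-1}\kappa\,\tilde{\mathcal Q}.$$

Their relative condition number is therefore at most $\chi=2^{q-1}\kappa(1+32T)^q$.

The vectors in (10) sum to zero and satisfy the Lagrange condition for minimizing $\tilde{\mathcal Q}(v)-2\sum_jg_j'v_j$ on the subspace. Hence (10) is exactly the inverse of the preconditioner $\tilde{\mathcal Q}$ there. For feasible $v$ we have $L(v)-L(\hat v)=\mathcal Q(v-\hat v)$. The conjugate gradient bound (Golub and Van Loan (2013), Chapter 11) gives, after $t$ iterations,

$$L(v^{(t)})-L(\hat v)\le4\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{2t}\,[L(0)-L(\hat v)].$$

So $O(\sqrt\chi\log(1/\epsilon))$ iterations suffice. Each uses one product of $M$ with an $n\times k$ matrix, two applications of Theorem 3(b), and $O(n^2)$ further operations. Since $T=O(\log_2\log_2 2k)$, the theorem follows.

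**Proof of Proposition 7:** Let $\Omega$ be the adjacency matrix, and take $y_i=i$. For $i\ne j$, let $C_{ij}$ be 1 if $i$ and $j$ are adjacent and 2 otherwise. This is a metric. For $\nu\in\{1,\dots,5\}$ and $|t|\le1/(2n)$, take $M=\nu I-t\Omega$. It arises from the kernel matrix $\lambda^*M^{-1}-\mathbf 1_n\mathbf 1_n'$, which is positive definite for $\lambda^*=7n$.

Put $\Phi_j=(\nu I+W_j)^{-1}$, so that $\|\Phi_j\|\le1$. The Neumann series gives

$$\phi(t):=\operatorname{tr}(\Omega\Sigma)=\sum_{l\ge0}t^l\sum_j\operatorname{tr}\big[(\Omega\Phi_j)^{l+1}\big].$$

The coefficient of $t^l$ is at most $n^{l+3}$ in absolute value, and it is zero for $l=0$. Hence

$$\frac{\phi(t)+\phi(-t)}{12t^2}=\psi(\nu)+O(t^2n^7),\qquad\psi(\nu)=\frac16\sum_j\operatorname{tr}\big[(\Omega\Phi_j)^3\big].$$

Consider pairs consisting of a triangle and a vertex $j$. Let $n_*$ count those in which $j$ belongs to the triangle. Let $n_l$ count those in which $j$ lies outside the triangle and has exactly $l$ neighbors in it. Then

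$$\psi(\nu)=\frac{n_*}{\nu(\nu+1)^2}+\sum_{l=0}^3\frac{n_l}{(\nu+1)^l(\nu+2)^{3-l}}.$$

After multiplication by $\nu(\nu+1)^3(\nu+2)^3$, the five coefficient functions become $(\nu+1)(\nu+2)^3$ and $\nu(\nu+1)^{3-l}(\nu+2)^l$ for $0\le l\le3$. The last four are linearly independent and vanish at zero, while the first does not vanish there. So the five form a basis of the polynomials of degree at most 4.

The counts are therefore fixed linear combinations of $\psi(1),\dots,\psi(5)$. Taking $t$ to be a small constant multiple of $n^{-4}$ and rounding recovers $n_3$, which is four times the number of 4-cliques.

**Proof of Theorem 8:** Absorb $\Lambda^{1/2}$ into $Z$ and $b$. A QR factorization and a change of coefficients then reduce (11) to the case $Z'Z=I$, with a positive definite penalty matrix $M$. This takes $O(np^2)$ operations.

Build the tree with $\eta=1/\log_2 2n$ and $\gamma=1+\eta$. Then $T=O(\log^2n)$, inequality (5) holds with this $T$, and the tree costs $O(kn\log^2n)$. By Lemma 5(ii), the nodes at any depth $l\le\log_2n$ satisfy

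$$\sum m\le\sum m^\gamma\le(1+\eta)^l\,n^{1+\eta}\le2en. \tag{15}$$

A node now carries a matrix $Z$ with $m$ rows and at most $\min\{m,p\}$ orthonormal columns, together with a positive definite $M$. Its inverses are

$$\tilde A_j=\big(M+Z'\operatorname{diag}(\tilde w_{ij}:i\in S)\,Z\big)^{-1}.$$

Put $N=M+Z'\operatorname{diag}(d(y_i,c)^q)Z$. By Gram–Schmidt, write the submatrix of $Z$ with rows in $S_a$ as $Z_aP_a'$, where $Z_a$ has orthonormal columns and $P_a$ has full column rank. If that submatrix is zero, no correction term is needed for group $a$. Define $R_a$, $D_a$ and $G_a$ as in (7), with the new $N$ and $P_a$. Give child $a$ the matrices $Z_a$ and $M_a=G_a^{-1}-Z_a'D_aZ_a$.

Since $Z'Z=I$, the shift $\delta_a^qI$ adds $\delta_a^q$ to every observation weight. Thus $N_0=R_a^{-1}-P_aZ_a'D_aZ_aP_a'\succeq M$. Lemma 6, with $D=Z_a'D_aZ_a$ and $V=Z_a'\operatorname{diag}(\tilde w_{ij}:i\in S_a)Z_a$, again gives (8) and (9).

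After $N$ is tridiagonalized, applying any $R_a$ to a vector costs $O(p^2)$. The first sum in (9) costs $O(mp^2+|J|p^2)$. All work specific to group $a$, including its term in the second sum, costs $O(|S_a|p^2)$, because $P_a$ has at most $\min\{|S_a|,p\}$ columns. By (15) and $k\le n$, the total over the tree is $O(np^2\log n)$.

At depth $l$ the matrices in (8) have dimensions at most $\min\{p,2^{-l}n\}$. Applying one $\tilde A_j$ recursively therefore costs $O(\sum_lp\,2^{-l}n)=O(np)$, and a conjugate gradient iteration costs $O(npk)$. As in the proof of Theorem 2, $O(\sqrt\kappa\,T^{q/2}\log(1/\epsilon))$ iterations suffice. Adding these costs gives the stated bound.
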